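# Deploying Coverage: The Quasi-Polynomial Cost of Routing Smooth Skills on Gaussian Descriptors

Claude

*Autonomous unpublished manuscript*

## Abstract

A library of complementary skills helps only if a router can tell which skill to use. We determine how much calibration this takes for $L$-Lipschitz utilities and standard Gaussian task descriptors in dimension $d$. Let $k$ be the retention budget, let $\varepsilon\le c\min\{1,L\}$, and put $K=k+1$ and $j=(L/\varepsilon)^2\log K$. Apart from the usual dependence on $\varepsilon^{-2}$ and the logarithm of the pool size, $(dK)^{O(j\log^{12}j)}$ tasks suffice to deploy the best library's descriptor-conditional coverage within $\varepsilon$. When $d\ge j^4$, every procedure needs $(dK)^{\Omega(j)}$. Both bounds are nonasymptotic. For statistical-query procedures with one rollout per cell, the exponent of $d$ is instead $\Theta(j\log K)$ as $d\to\infty$. The upper bound rests on a new $L_p$ entropy estimate for Gaussian smoothing, in which $p$ and $\log d$ add rather than multiply. The procedure attaining it is not computationally efficient.

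## 1 Introduction

After retaining a library of skills, an agent must choose one for each new task. SkillCover (Anonymous, 2026) shows how to select a library with high coverage and leaves open how that coverage can be used reliably. Its routing guarantee assumes Lipschitz utilities and a nearby calibration task. For Gaussian descriptors, having such a neighbor requires exponentially many tasks in the dimension.

Suppose each of 1,000 skills is the best choice on one task in a thousand. An estimate of a skill's utility that fails on one task in a thousand has small mean squared error. It can still fail on exactly the tasks for which the skill was kept. Routing among $k$ skills therefore requires accuracy on events of probability $1/k$.

We determine the cost of that accuracy. There are three contributions:

- We bound the exponent of the calibration cost from both sides, up to a polylogarithmic factor in that exponent, with dimension and library size varying together.
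- We prove an entropy bound for Gaussian smoothing that stays effective on rare events.
- We show that statistical-query procedures lose a further factor $\log K$ in the exponent.

## 2 Selecting and Routing from One Calibration Matrix

**Skills, tasks and descriptors.** We use SkillCover's fixed pool $V=\{1,\dots,m\}$ and free baseline $0$. A task has descriptor $X\sim\gamma_d=N(0,I_d)$. Skill $e$ earns a score $Y_e\in[0,1]$, whose conditional mean $v_e(x)=\mathbb E[Y_e\mid X=x]$ is $L$-Lipschitz.

**Deployment regret.** For a library $S$ and a router $\pi:\mathbb R^d\to S\cup\{0\}$, coverage and routed value are

$$F_v(S)=\mathbb E\Big[\max_{e\in S\cup\{0\}}v_e(X)-v_0(X)\Big],\qquad J_v(\pi)=\mathbb E[v_{\pi(X)}(X)-v_0(X)].$$

A procedure returns $S$ and $\pi$ with $|S|\le k$. Its regret is $\max_{|S'|\le k}F_v(S')-J_v(\pi)$.

**Net selection.** Let $\mathcal N$ be a smallest $\varepsilon/10$-net of the $L$-Lipschitz functions $\mathbb R^d\to[0,1]$ in $L_p(\gamma_d)$, with $p=3\log K$.

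> **Algorithm 1: Selection and routing over a net**
> 1. Run every skill and the baseline once on each of $n$ tasks.
> 2. For every $|S|\le k$ and every choice of $\hat v_e\in\mathcal N$, form the router $x\mapsto\arg\max_{e\in S\cup\{0\}}\hat v_e(x)$.
> 3. Return the library and router with the highest calibration score.

The difficulty is to show that $\mathcal N$ is small.

## 3 Deployment Guarantees and Their Limits

**The calibration cost.** Theorem 1 gives the cost $(dK)^{\tilde\Theta(j)}$ for small $\varepsilon$ and $d\ge j^4$, apart from the $\varepsilon^{-2}$ and $\log m$ terms. Its two factors have separate causes. A smooth utility can encode a generic polynomial of degree about $j$, which costs $d^{\Omega(j)}$. It can also encode $K^{\Omega(j)}$ unrelated specialties.

**Entropy on rare events.** Consider bounded functions smoothed by Gaussian noise of variance $t$. At fixed $L_p$ accuracy, Hermite truncation uses degree about $p/t$, hence about $\exp(p\log d/t)$ coefficients. Theorem 2 shows that $\exp(\tilde O((p+\log d)/t))$ bits suffice. The hidden factor does not depend on $d$.

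**How the proof works.** Every set of Gaussian measure $\mathrm e^{-P}$ supports a distribution of relative entropy $O(P)$ that satisfies a Poincaré inequality after smoothing. We cancel its first few cumulants by adding an independent Gaussian polynomial. Under strong noise, the coefficients of that polynomial nearly determine the distribution. This gives a small family of tests that detects every rare error. Splitting the descriptor into independent summands then passes from strong noise to weak noise.

**Statistical queries.** Theorem 3 shows that the extra factor $p$ is unavoidable for procedures that use approximate averages of single-rollout calibration rows.

## 4 From Library Coverage to Routed Value

Table 1 compares the resulting costs.

| Approach | Cost of regret $\varepsilon$ |
|---|---|
| Nearest-winner guarantee | exponential in $d$ |
| $L_2$ regression to accuracy $\varepsilon/\sqrt K$ per skill | $d^{O(KL^2/\varepsilon^2)}$ |
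| Best statistical-query procedure, $d\to\infty$ | $d^{\Theta(L^2\log^2K/\varepsilon^2)}$ |
| Best procedure, $d\ge j^4$ | $(dK)^{\tilde\Theta(L^2\log K/\varepsilon^2)}$ |

*Table 1: Costs under Assumptions 1–2, omitting factors in $m$ and $1/\varepsilon$. Statistical-query cost counts queries and inverse tolerance.*

**Coverage gains can be deployed.** Suppose $F_v(S)>F_v(S')+\varepsilon$. Given the tasks in Theorem 1(a), Algorithm 1 applied to the pool $S$ beats every router on $S'$ in expectation.

**Deployment costs more than selection.** SkillCover's uniform deviation bound identifies a nearly optimal coverage library, by exhaustive search, from polynomially many rollouts. For fixed $L$ and small fixed $\varepsilon$, using that library can require $k^{\Omega(\log k)}$ rollouts. This happens already when $m=k$, the descriptor determines the task, and $d$ is polylogarithmic in $k$.

## 5 Related Work

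**Coverage and routing.** Anonymous (2026) and Stouras et al. (2026) give sampling guarantees for selecting portfolios. Shihab et al. (2026) study the distinction between oracle opportunity and realizable routing gain. We bound the worst-case cost of closing that gap under smoothness.

**Learning Lipschitz functions.** The closest result is that of Bizeul & Klartag (2025). They show that 1-Lipschitz functions have Gaussian $L_2$ entropy $d^{\Theta(1/\varepsilon^2)}$ in high dimension and that polynomial estimators attain the minimax rate. Our random-polynomial lower bound follows their idea. Routing needs $p\asymp\log K$, and we know of no earlier entropy bound with nearly sharp joint dependence on $p$ and $d$.

**Structure in Gaussian space.** De & Servedio (2014) and Herry et al. (2024) decompose polynomials of fixed degree into nearly Gaussian parts. We need control as the degree grows and use a different argument. Extracting concentrated measures is inspired by Austin (2018) and Eldan (2018). Combining moment matching with iterated Poincaré inequalities follows Fathi (2021). Our network bound adapts the ordering argument of Mingo & Speicher (2012). Replacing Gaussian summands one at a time appears in Kane (2011).

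**Lower bounds.** Random families of halfspaces appear in Klivans et al. (2008). Our bound in the query model of Kearns (1998) uses the hidden-subspace method of Diakonikolas et al. (2017; 2021).

## 6 Discussion and Conclusion

For Lipschitz utilities on Gaussian descriptors, coverage can be deployed at a cost polynomial in the dimension and quasi-polynomial in the library size. The quasi-polynomial dependence cannot be removed.

**Limits of the results.** A factor $\log^{12}j$ separates the two exponents, and the constants are impractical. The descriptor law must be known. The query lower bound covers one rollout per cell and sufficiently large dimension. We analyze an explicit router over non-interacting skills, so the results do not predict how a mounted agent discovers skills by itself.

## A Formal Deployment Guarantees

### A.1 Assumptions and theorem statements

**Assumption 1 (Fixed pool and sampling).** *The pool is fixed, $1\le k\le m$, and scores lie in $[0,1]$ and do not depend on the retained library. Tasks are i.i.d.*

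**Assumption 2 (Smooth Gaussian descriptors).** *The descriptor has law $\gamma_d$, and each $v_e$, $e\in V\cup\{0\}$, is $L$-Lipschitz in Euclidean distance.*

The letters $c,C$ denote positive absolute constants. Throughout,

$$0<\varepsilon\le c\min\{1,L\},\qquad K=k+1,\qquad j=(L/\varepsilon)^2\log K.$$

In particular, $j/\log K$ exceeds a large constant.

**Theorem 1 (Cost of deployment).** *Suppose Assumptions 1–2 hold.*

*(a) For every $d$, Algorithm 1 has expected regret at most $\varepsilon$ when*

$$n\ge C\varepsilon^{-2}\Big[k\log(m/\varepsilon)+(dK)^{Cj\log^{12}j}\Big].$$

*(b) Let $d\ge j^4$. Any procedure that reads at most $(dK)^{cj}$ rollouts has expected regret above $\varepsilon$ on some instance with binary scores whose descriptor determines the task. This holds even if it chooses descriptors and skills adaptively. Over all instances, $(dK)^{cj}$ sampled tasks are insufficient however often their rollouts are repeated.*

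Let $G$ denote a fresh standard Gaussian vector, and put $U_tf(x)=\mathbb Ef(\sqrt{1-t}\,x+\sqrt t\,G)$.

**Theorem 2 (Entropy of Gaussian smoothing).** *Let $d\ge1$, $p\ge2$, $t,\eta\in(0,1/2]$ and $\ell=\log(p/(t\eta))$. The class $\{U_tf:|f|\le1\}$ has an $\eta$-net $\mathcal M$ in $L_p(\gamma_d)$ with*

$$\log|\mathcal M|\le\exp\Big(C\ell^{12}\,\frac{p+\log d}{t}\Big).$$

A *statistical query* is a $[-1,1]$-valued function of one row $(X,Y_0,\dots,Y_m)$. Its expectation is returned within a stated tolerance.

**Theorem 3 (Statistical-query cost).** *Suppose Assumptions 1–2 hold and $d\ge d_0(k,m,L,\varepsilon)$. Regret $\varepsilon$ is attainable with $d^{Cj\log K}$ queries of tolerance $d^{-Cj\log K}$. No procedure guarantees expected regret $\varepsilon$ with $d^{cj\log K}$ queries of tolerance $d^{-cj\log K}$.*

### A.2 Preliminaries

For a random vector $W$ with density $\varphi$ relative to $\gamma_d$, write

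$$\mathrm{KL}(W)=\mathbb E\log\varphi(W),\qquad \mathsf s_W=\nabla\log\varphi(W),\qquad I(W)=\mathbb E|\mathsf s_W|^2.$$

For tensors, $|\cdot|$ is the Hilbert–Schmidt norm. Let $a^2+b^2=1$ with $b>0$. We use five standard facts.

**(G1)** $\mathrm{KL}(aW+bG)\le a^2\,\mathrm{KL}(W)$. This follows from the logarithmic Sobolev inequality (Gross, 1975).

**(G2)** $W$ can be coupled with a standard Gaussian $W_0$ so that $\mathbb E|W-W_0|^2\le2\,\mathrm{KL}(W)$ (Talagrand, 1996). In particular, $|\mathbb EW|^2\le2\,\mathrm{KL}(W)$.

**(G3)** $I(aW+bG)\le2(a/b)^2\,\mathrm{KL}(W)$. Indeed, $Z=aW+bG$ has score $(a/b^2)\mathbb E[W-aZ\mid Z]$. Apply (G2) conditionally, relative to $N(aZ,b^2I)$, and use the chain rule.

**(G4)** If $|f|\le1$, then $|\nabla_x^i\,\mathbb Ef(x+bG)|\le\sqrt{i!}\,b^{-i}$. This is Bessel's inequality for Hermite polynomials.

**(G5)** If $v$ is $L$-Lipschitz, then $\|v-U_tv\|_p\le2L\sqrt{pt}$ for $p\ge2$ and $t\le1$. To see this, integrate $\nabla v$ along $X\cos\vartheta+G\sin\vartheta$ up to $\vartheta=\arcsin\sqrt t$. The velocity is standard Gaussian and independent of the position.

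A law has *Poincaré constant 2* if $\operatorname{Var}u\le2\,\mathbb E|\nabla u|^2$ for all locally Lipschitz $u$. This property passes to products.

**Lemma 1 (Higher moments).** *Under such a law, a centered tensor-valued function $\Phi\in L_q$ satisfies $\|\Phi\|_q\le2q\|\nabla\Phi\|_q$ for $q\ge2$.*

*Proof.* Let $u$ be $|\Phi|$ minus its median. The function $\operatorname{sign}(u)|u|^{q/2}$ has median zero, so its second moment is at most twice its variance. Hence $\mathbb E|u|^q\le q^2\,\mathbb E[|u|^{q-2}|\nabla u|^2]$, and Hölder's inequality gives $\|u\|_q\le q\|\nabla\Phi\|_q$. The median of $|\Phi|$ is at most $\sqrt2\|\Phi\|_2\le2\|\nabla\Phi\|_2$. ∎

## B Entropy under Strong Noise

Throughout this appendix, fix $p\ge2$ and an integer $r\ge10$, and suppose

$$P:=rp\le\mathrm e^r,\qquad 0<\rho\le\frac1{3000\,r^5}.$$

We bound the entropy of $\mathcal F_\rho=\{x\mapsto\mathbb Ef(\rho x+G):|f|\le1\}$.

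### B.1 A concentrated distribution inside every rare set

Call a bounded random vector $\xi$ *admissible* if $\mathrm{KL}(\xi)\le2P$ and $W=\frac12\xi+\frac{\sqrt3}2G$ has Poincaré constant 2. By (G1) and (G3), it then satisfies $\mathrm{KL}(W)\le P/2$ and $I(W)\le2P$. Also,

$$\rho\xi+G\ \overset{\mathrm{law}}=\ 2\rho W+\sqrt{1-3\rho^2}\,G. \tag{1}$$

**Lemma 2 (Extraction).** *Every compact set $A$ with $\gamma_d(A)\ge\mathrm e^{-P}$ supports an admissible vector.*

*Proof.* Maximize $\Psi=\mathrm{KL}(W)-\frac12\mathrm{KL}(\xi)$ over laws of $\xi$ on $A$. The term $\mathrm{KL}(W)$ is weakly continuous by dominated convergence, and $\mathrm{KL}(\xi)$ is lower semicontinuous. Thus a maximizer exists.

The law $\gamma_d(\cdot\mid A)$ has $\Psi\ge-P/2$, while (G1) gives $\Psi\le-\frac14\mathrm{KL}(\xi)$. So the maximizer has $\mathrm{KL}(\xi)\le2P$.

Let $\phi(\xi)$ be bounded and centered, and reweight the maximizer by $1\pm z\phi$. Averaged over the two signs, $\mathrm{KL}(\xi)$ increases by $\frac{z^2}2\mathbb E\phi^2+O(z^4)$. Likewise, $\mathrm{KL}(W)$ increases by $\frac{z^2}2\mathbb E(\mathbb E[\phi\mid W])^2+O(z^4)$. By maximality, conditioning on $W$ has squared operator norm at most $1/2$ on centered functions of $\xi$. The same holds for its adjoint. The Gaussian Poincaré inequality, applied given $\xi$, now yields

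$$\operatorname{Var}u(W)=\mathbb E\operatorname{Var}(u\mid\xi)+\operatorname{Var}\mathbb E[u\mid\xi]\le\tfrac34\mathbb E|\nabla u|^2+\tfrac12\operatorname{Var}u(W).$$

Rearranging proves the claim. ∎

### B.2 Cancelling cumulants

A *proper flattening* views a tensor as a matrix by splitting its indices, or legs, into two nonempty groups. Let $\|T\|_\star$ be the maximum of $|T|/\sqrt P$ and the operator norms of all proper flattenings of $T$.

**Lemma 3 (Cumulant bounds).** *Let $\xi$ be admissible and let $\kappa_i$ be the cumulant tensors of $W$. Put $\kappa_2^\circ=\kappa_2-I$, and $\kappa_i^\circ=\kappa_i$ otherwise. Then $\|\kappa_i^\circ\|_\star\le3^i\,i!$.*

*Proof.* Let $\Lambda(u)=\log\mathbb E\mathrm e^{\langle u,W\rangle}$. Define symmetric polynomial tensors $A_i$ by

$$\mathrm e^{\langle u,x\rangle-\Lambda(u)}=\sum_{i\ge0}\langle A_i(x),u^{\otimes i}\rangle/i!.$$

All derivatives of $\langle T,A_i\rangle$ of order below $i$ have mean zero at $W$. Its $i$th derivative is constant, with norm at most $i!|T|$. Applying the Poincaré inequality $i$ times gives

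$$\|\langle T,A_i(W)\rangle\|_2\le2^{i/2}\,i!\,|T|. \tag{2}$$

The matrix $M_{a,b}=\mathbb E[A_a(W)\otimes A_b(W)]/(a!b!)$ therefore has operator norm at most $2^{(a+b)/2}$. As formal power series,

$$\Lambda(u+w)-\Lambda(u)-\Lambda(w)=\log\Big(1+\sum_{a,b\ge1}M_{a,b}[u^{\otimes a},w^{\otimes b}]\Big).$$

The coefficient of bidegree $(a,b)$ on the left is $\kappa_{a+b}/(a!b!)$. On the right it is a sum indexed by pairs of compositions of $a$ and $b$. Each term is a tensor product of the matrices $M$, symmetrized on each side, with coefficient at most one in absolute value. There are at most $2^{a+b}$ terms. So every proper flattening of $\kappa_i$ has norm at most $2^{3i/2}i!\le3^ii!$. For $i=2$ we also have $\|\kappa_2-I\|_{\rm op}\le1$.

Taking $a=1$ gives $\kappa_i=\mathbb E[W\otimes A_{i-1}(W)]$. Gaussian integration by parts turns this into $\kappa_i^\circ=\mathbb E[\mathsf s_W\otimes A_{i-1}(W)]$, which also holds for $i=1$. By (2) and Cauchy–Schwarz, $|\kappa_i^\circ|\le\sqrt{2P}\,2^{(i-1)/2}(i-1)!$. ∎

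A *network* is a collection of tensors in which each leg is either free or contracted with a leg of another tensor.

**Lemma 4 (Network bounds).** *(i) If a network is connected and every tensor has a free leg, its $\star$-norm is at most the product of the $\star$-norms of its tensors. (ii) If it has no free legs and its tensors can be listed with consecutive ones adjacent, its absolute value is at most $P$ times that product.*

*Proof.* Split the free legs into left and right, and order the tensors. A tensor's inputs are its left legs and its edges to earlier tensors. Its other legs are outputs. The network is then a product of these matrices, each tensored with an identity. A tensor with both inputs and outputs contributes a factor at most $\|T\|_\star$. Any other contributes $|T|\le\sqrt P\|T\|_\star$.

For (ii), only the first and last tensors can be of the second kind. For the Hilbert–Schmidt bound in (i), put all free legs on the right and order the tensors by distance from a root. Only the root lacks an input.

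For a proper flattening, let $\mathcal L$, $\mathcal R$ and $\mathcal B$ contain the tensors whose free legs are only left, only right, or on both sides. List $\mathcal L$ by decreasing distance to $\mathcal B\cup\mathcal R$. Then list $\mathcal B$, and finally $\mathcal R$ by increasing distance from $\mathcal L\cup\mathcal B$. Each member of $\mathcal L$ has a later neighbor, and each member of $\mathcal R$ has an earlier one. So every tensor has inputs and outputs. ∎

Put $\theta=1/(3r^3)$, $\lambda=\theta/3$ and $\sigma^2=r+\lambda^2$. Let $g_1,\dots,g_r$ be standard Gaussian vectors, independent of each other and of $W$. For a tuple $T$ of symmetric tensors $T_i$ of order $i\le r$, define

$$V_T=\sum_{l=1}^rg_l+\sum_{i=1}^rT_i(g_1,\dots,g_{i-1},\cdot).$$

**Lemma 5 (Corrector).** *Every admissible $\xi$ has a tuple $T$ with $\|T_i\|_\star\le2\theta^i$ such that $Z=(\lambda W+V_T)/\sigma$ has standard Gaussian moments through order $r$.*

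*Proof.* Put $S_i=-\lambda^i\kappa_i^\circ/i!$, so that $\|S_i\|_\star\le\theta^i$. Cumulants add under independence, so we need

$$\kappa_i(V_T)=rI\,\mathbf 1_{i=2}+i!\,S_i\qquad(i\le r).$$

The mean of $V_T$ is $T_1$. For $i\ge2$, expand the cumulant multilinearly in its $i$ slots. Each joint cumulant is a sum over connected Gaussian pairings (Janson, 1997).

Pairings without tensors contribute $rI\,\mathbf 1_{i=2}$. With exactly one tensor, its Gaussian legs must pair with all the other slots. These pairings contribute $i!\,T_i$. Write the remaining sum as $i!\,N_i(T)$, with $N_1=0$.

Each remaining term is a connected network with $s\ge2$ tensors and $h\ge s-1$ internal edges. Every tensor has a free output leg, and their orders sum to $i+2h$. If $\|T_a\|_\star\le2\theta^a$ for all $a$, Lemma 4 bounds the term by $4^h\theta^{i+2h}$.

Given $h$, there are at most $r$ choices for $s$ and $r^{h+1}$ choices for the orders. Each internal edge is specified by two tensors and a Gaussian index, giving at most $r^{3h}$ choices. The free legs can be assigned to slots in $i!$ ways. So there are at most $i!\,r^{6h}$ terms, and

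$$\|N_i(T)\|_\star\le\theta^i\sum_{h\ge1}(4r^6\theta^2)^h\le\theta^i.$$

Each $N_i(T)$ is symmetric because cumulants are. The continuous map $T\mapsto S-N(T)$ thus preserves the compact convex set $\{\|T_i\|_\star\le2\theta^i\text{ for all }i\}$. Brouwer's theorem gives the required fixed point. ∎

### B.3 The corrector nearly determines the smoothed law

**Lemma 6 (Gaussian comparison).** *For $Z$ as in Lemma 5 and smooth $H$ with bounded derivatives,*

$$|\mathbb EH(Z)-\mathbb EH(G)|\le2\sqrt{rP}\,(8r)^r\sup|\nabla^{r+1}H|.$$

*Proof.* **Fisher information.** Couple $W$ with $W_0$ by (G2). The difference between $\sigma Z$ and the Gaussian $\lambda W_0+\sum_lg_l$ does not involve $g_r$. Its $L_2$ norm is at most $\sqrt P(\lambda+2\sum_i\theta^i)\le\sqrt P$.

Write $g_r=(g'+g'')/\sqrt2$. By joint convexity of relative entropy, using the noise $g'/\sqrt2$, the vector $\sigma Z-g''/\sqrt2$ has relative entropy at most $P$ from $N(0,(\sigma^2-\frac12)I)$. Then (G3) gives $I(Z)\le4rP$.

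**Jacobian.** View $Z$ as a function of $\omega=(W,g_1,\dots,g_r)$, whose law has Poincaré constant 2. Differentiating the $T_i$ term in one Gaussian argument gives a matrix $M$ that is multilinear in $i-2$ Gaussians. Wick's formula expands $\mathbb E\operatorname{tr}(MM^\top)^r$ into at most $(2r)^{r(i-2)}$ networks covered by Lemma 4(ii). Hence

$$\big\|\,\|M\|_{\rm op}\big\|_{2r}\le P^{1/(2r)}(2r)^{(i-2)/2}\,2\theta^i.$$

These bounds sum to less than one over all $i\ge2$ and all arguments. Therefore

$$\big\|\,\|\partial Z/\partial\omega\|_{\rm op}\big\|_{2r}\le(\sqrt{r+1}+1)/\sigma\le2. \tag{3}$$

**Stein's equation.** Let $\mathcal A=\Delta-x\cdot\nabla$ and $\phi=-\int_0^\infty(\mathrm e^{z\mathcal A}H-\mathbb EH(G))\,dz$. Then $\mathcal A\phi=H-\mathbb EH(G)$ and $\sup|\nabla^{r+1}\phi|\le\sup|\nabla^{r+1}H|$.

Choose a polynomial $Q$ of degree at most $r$ such that $R=\phi-Q$ has $\mathbb E\nabla^iR(Z)=0$ for $1\le i\le r$. Its coefficients are determined from the top degree downward. Moment matching gives $\mathbb E\mathcal AQ(Z)=0$, so integration by parts yields

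$$\mathbb EH(Z)-\mathbb EH(G)=\mathbb E\mathcal AR(Z)=-\mathbb E\langle\mathsf s_Z,\nabla R(Z)\rangle.$$

Set $q_i=2r/(r+1-i)$, so that $q_1=2$ and $q_{r+1}=\infty$. Lemma 1, Hölder's inequality and (3) give

$$\|\nabla^iR(Z)\|_{q_i}\le8r\,\|\nabla^{i+1}R(Z)\|_{q_{i+1}}\qquad(1\le i\le r).$$

Iterating and applying Cauchy–Schwarz proves the lemma. ∎

**Lemma 7 (Comparison through a common corrector).** *Let $\xi,\xi'$ be admissible, with correctors satisfying $\sum_i|T_i-T_i'|\le\mathrm e^{-r}$. For every $|f|\le1$,*

$$|\mathbb Ef(\rho\xi+G)-\mathbb Ef(\rho\xi'+G)|\le3\mathrm e^{-r}.$$

*Proof.* Put $\alpha=2\rho/\lambda$ and $b^2=1-3\rho^2-\alpha^2\sigma^2\ge1/2$. Let $\tilde f(z)=\mathbb Ef(z+bG)$. By (1),

$$\mathbb Ef(\rho\xi+G)=\mathbb EH(G),\qquad H(z):=\mathbb E\tilde f(2\rho W+\alpha\sigma z).$$

By (G4), $|\nabla^{r+1}H|\le(\alpha\sigma\sqrt{2r+2})^{r+1}$. Our bound on $\rho$ gives $8r\alpha\sigma\sqrt{2r+2}\le\mathrm e^{-2}$.

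Apply Lemma 6 to $Z'=(\lambda W'+V_{T'})/\sigma$, taken independent of $W$. It shows that $\mathbb Ef(\rho\xi+G)$ is within $\sqrt P\mathrm e^{-2r}\le\mathrm e^{-r}$ of

$$\mathbb E\tilde f(2\rho W+2\rho W'+\alpha V_{T'}).$$

Symmetrically, $\mathbb Ef(\rho\xi'+G)$ is within $\mathrm e^{-r}$ of the same expression with $V_T$. Build both correctors from the same Gaussians. The two expressions then differ by at most $\sqrt2\alpha\,\mathbb E|V_T-V_{T'}|\le\mathrm e^{-r}$. ∎

### B.4 From tests to a net

Let $\gamma'=N(0,(1+\rho^2)I)$ and $R_0=2000(P+r^2)$.

**Lemma 8 (Density truncation).** *If $\xi$ is admissible, the law $\mu$ of $\rho\xi+G$ satisfies $\mu\{d\mu/d\gamma'>\mathrm e^{R_0}\}\le2\mathrm e^{-r}$.*

*Proof.* Call this set $E$. Then $\gamma'(E)\le\mathrm e^{-R_0}$, and we may assume it is not null. Define $u\ge0$ by

$$\mathrm e^{-u(w)^2}=\Pr(2\rho w+\sqrt{1-3\rho^2}\,G\in E).$$

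Conditioned on this event, $G$ has relative entropy $u^2$. Its mean therefore has norm at most $\sqrt2u$, by (G2). Differentiating the probability shows that $u$ is 1-Lipschitz.

Markov's inequality gives $u(G)\ge\sqrt{R_0-\log2}$ with probability at least $1/2$. By (G2), $\mathbb Eu(W)\ge\sqrt{R_0}/3-\sqrt P\ge\sqrt{R_0}/4$. Lemma 1 with $q=r$ now gives

$$\Pr(u(W)<\sqrt{R_0}/8)\le(16r/\sqrt{R_0})^r\le\mathrm e^{-r}.$$

Thus $\mu(E)=\mathbb E\mathrm e^{-u(W)^2}\le\mathrm e^{-r}+\mathrm e^{-R_0/64}$. ∎

**Proposition 1 (Entropy under strong noise).** *For $\delta=100\mathrm e^{-r}$, the class $\mathcal F_\rho$ contains a $\delta$-net in $L_p(\gamma_d)$ of log-size at most $\exp(Cr^2(p+\log d))$.*

*Proof.* Fix a corrector for each admissible law. The correctors lie in a ball of radius $\sqrt P$ for the norm $\sum_i|T_i|$, in dimension at most $rd^r$. Partition this ball into $\exp(Cr^2d^r)$ cells of diameter at most $\mathrm e^{-r}$. Choose one admissible representative for each occupied cell. From its law $\mu$ in Lemma 8, form the test

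$$\varphi=\mathrm e^{-R_0}\,\frac{d\mu}{d\gamma'}\,\mathbf 1\Big\{\frac{d\mu}{d\gamma'}\le\mathrm e^{R_0}\Big\}\in[0,1].$$

Suppose $F,F'\in\mathcal F_\rho$ arise from $f,f'$ and $\|F-F'\|_p>\delta$. Since $|F-F'|\le2$, we have $\gamma_d\{|F-F'|>\delta/2\}\ge\frac34(\delta/2)^p$. After possibly swapping them, $F-F'>50\mathrm e^{-r}$ on a compact set of measure at least $\mathrm e^{-P}$.

Lemma 2 gives an admissible vector on this set. Passing to its representative loses at most $6\mathrm e^{-r}$ by Lemma 7. Truncation loses at most $4\mathrm e^{-r}$ by Lemma 8. So one of the tests satisfies

$$\Big|\int\varphi\,(f-f')\,d\gamma'\Big|\ge\beta:=\mathrm e^{-R_0-r}. \tag{4}$$

Now take a finite family with pairwise distances above $\delta$. Draw $n'=\lceil Cr^2d^r/\beta^2\rceil$ points $z_l$ from $\gamma'$. For each member, draw independent signs $b_l$ with means $f(z_l)$. By Hoeffding's inequality, with probability at least $1/2$, every test satisfies

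$$\Big|\frac1{n'}\sum_lb_l\varphi(z_l)-\int\varphi f\,d\gamma'\Big|\le\beta/3.$$

For some fixed points, at least half of the members therefore admit such a sign vector. By (4), no two share one. The family has size at most $2^{n'+1}$, and a maximal such family is a $\delta$-net. ∎

## C Proof of the Entropy and Deployment Upper Bounds

### C.1 Proof of Theorem 2

Choose $r=\lceil C\ell\rceil$, $B=\lceil(3000r^5)^2/t\rceil$ and $\delta=100\mathrm e^{-r}$. For large $C$, we have $rp\le\mathrm e^r$ and $12B\delta\le\eta$. Associate with $f$ the function

$$F(y_1,\dots,y_B)=U_tf\big((y_1+\dots+y_B)/\sqrt B\big).$$

Under $\gamma_d^{\otimes B}$, this preserves $L_p$ distances between the functions $U_tf$. Every section of $F$ in one argument lies in $\mathcal F_\rho$, where $\rho^2=(1-t)/(Bt)$.

Let $\mathcal M_0$ be the net from Proposition 1. Define $F^b$ by replacing each section in argument $b$ with the first net element within distance $\delta$.

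For each $b$, independently draw

$$n_0=\big\lceil C(2/\delta)^{2p}(\log|\mathcal M_0|+\log B)\big\rceil\le\exp(Cr^2(p+\log d))$$

Gaussian points, with empirical law $\mu_b$. Apply Hoeffding's inequality to $|u-u'|^p$. With probability at least $3/4$,

$$\|u-u'\|_{L_p(\gamma_d)}\le\|u-u'\|_{L_p(\mu_b)}+\delta\quad\text{for all }b\text{ and all }u,u'\in\mathcal M_0. \tag{5}$$

Let $\|\cdot\|_{(b)}$ be the $L_p$ norm under $\mu_1\otimes\dots\otimes\mu_b\otimes\gamma_d^{\otimes(B-b)}$. Always $\|F-F^b\|_{(b-1)}\le\delta$. Since $F^b$ does not depend on the samples, also $\mathbb E\|F-F^b\|_{(b)}\le\delta$. On (5), Minkowski's inequality gives

$$\|F-F'\|_{(b-1)}\le\|F-F'\|_{(b)}+3\delta+\|F-F^b\|_{(b)}+\|F'-F'^{\,b}\|_{(b)}. \tag{6}$$

Call $F$ *typical* if $\sum_b\|F-F^b\|_{(b)}\le4B\delta$. Each fixed $F$ is typical with probability at least $3/4$.

Take a finite family with pairwise distances above $\eta$. Some sample satisfies (5) and makes at least half of the family typical. For two typical members, summing (6) gives

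$$12B\delta\le\eta<\|F-F'\|_{(0)}\le\|F-F'\|_{(B)}+11B\delta.$$

They therefore differ by more than $B\delta\ge\mathrm e^{-r}$ at one of the $n_0^B$ product-grid points. The family has at most $2(3\mathrm e^r)^{n_0^B}$ members. A maximal family is an $\eta$-net, and $Br^2\le C\ell^{12}/t$ gives the stated size. ∎

### C.2 Proof of Theorem 1(a)

Let $p=3\log K$, $M=320pL^2/\varepsilon$ and $t=\varepsilon^2/(6400pL^2)$. For a utility $v$, let $w$ be $v-\mathbb Ev$ clipped to $[-M,M]$. By (G5),

$$\|v-\mathbb Ev-w\|_p\le\|v-\mathbb Ev\|_{2p}^2/M\le\varepsilon/40,\qquad\|w-U_tw\|_p\le\varepsilon/40.$$

Apply Theorem 2 to $w/M$ with $\eta=\varepsilon/(40M)$, and round $\mathbb Ev$ within $\varepsilon/40$. Both $1/t$ and $1/\eta$ are $\Theta(j)$, and $p\le3j$. Hence

$$\log|\mathcal N|\le\log(C/\varepsilon)+(dK)^{Cj\log^{12}j}.$$

For an optimal library and its nearest net elements,

$$\mathbb E\max_e|v_e-\hat v_e|\le K^{1/p}\varepsilon/10\le\varepsilon/6.$$

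One router considered by Algorithm 1 therefore has regret at most $\varepsilon/3$. The algorithm considers at most $(m+1)^k|\mathcal N|^K$ routers. Each has an unbiased calibration score that averages $n$ independent variables in $[0,1]$. Hoeffding's maximal inequality bounds the expected additional regret by

$$C\sqrt{\frac{k\log(m+1)+K\log|\mathcal N|}{n}}\le\frac\varepsilon2.\qquad\blacksquare$$

**Remark 1.** Part (a) extends to any known descriptor law of the form $\Psi(G)$, where $\Psi$ is 1-Lipschitz and $G\sim\gamma_d$. During calibration and deployment, draw $G$ from its conditional law given the descriptor. Then route using the $L$-Lipschitz utilities $v_e\circ\Psi$.

## D Proof of the Lower Bounds and the Query Guarantee

Put $\tau=100\varepsilon/L=100\sqrt{\log K/j}$ and $s=\lfloor10^{-13}j\rfloor$. Our condition on $\varepsilon$ makes $\tau\le1$ and makes $s$ exceed any required absolute constant. The hard instances use the baseline and $k$ candidates. All other candidates score zero.

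**Lemma 9 (Gaussian quantiles).** *Let $N\ge K\ge2$. For a standard normal $g$, define $a\ge0$ by $\Pr(g>a)=K/(2N)$, and put $\Delta=\log K/(40\sqrt{\log N})$. The maximum of $N$ independent standard normals exceeds $a+\Delta$ with probability at least $0.6$.*

*Proof.* The Gaussian hazard rate at $u\ge0$ is at most $u+1$, and $a\le\sqrt{2\log N}$. Since $\Delta(a+\Delta+1)\le0.1\log K$, we get $\Pr(g>a+\Delta)\ge K^{0.9}/(2N)\ge0.93/N$. Finally, $1-\mathrm e^{-0.93}>0.6$. ∎

### D.1 Proof of Theorem 1(b)

We construct random open sets $B_0,\dots,B_k$ and use Bernoulli scores with means

$$v_e(x)=50\varepsilon\min\{1,\operatorname{dist}(x,B_e^c)/\tau\}.$$

These satisfy Assumption 2. For integers $b\le\max\{d,K\}^{s/5}$, the sets will have two properties:

1. With probability at least $0.58$ over the sets and $X$, some $B_e$ contains the ball of radius $\tau$ around $X$.
2. Every fixed family $\Pi$ of at most $2^b$ routers satisfies $\mathbb E\max_{\pi\in\Pi}\Pr_X(X\in B_{\pi(X)})\le0.54$.

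Condition on a procedure's coins and sampled descriptors. If it reads $b$ binary outcomes, it has at most $2^b$ possible outputs. The two properties then give average regret at least $50\varepsilon(0.58-0.54)=2\varepsilon$.

**Many specialties, when $K>d$.** Take $N=K^s$ in Lemma 9, so that $\Delta\ge2\tau$. Because $d>4j^2\log N$, there are unit vectors $u_1,\dots,u_N$ with pairwise inner products at most $1/j$. Random sign vectors and Hoeffding's inequality provide them.

Assign each halfspace $H_i=\{x:\langle u_i,x\rangle>a\}$ to an independent uniform label $e_i\in\{0,\dots,k\}$. Let $B_e$ be the union of the halfspaces labeled $e$.

By Slepian's inequality, $\max_i\langle u_i,X\rangle$ stochastically dominates $\sqrt{1-1/j}\,\max_ig_i+g_0/\sqrt j$, where the $g_i$ are independent standard normals. This exceeds $a+\tau$ whenever $\max_ig_i>a+2\tau$ and $g_0>-3$, because $(a+2\tau)/j+3/\sqrt j\le\tau$. Lemma 9 proves property 1.

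For a fixed router,

$$\Pr_X(X\in B_{\pi(X)})\le\sum_i\gamma_d(H_i\cap\{\pi=e_i\}).$$

The summands are independent, lie in $[0,K/(2N)]$, and have total mean $1/2$. The expected maximum over $\Pi$ is thus at most $\frac12+\frac K2\sqrt{b/N}\le0.54$.

**Generic polynomials, when $d\ge K$.** Let $\Gamma_e$ be independent order-$s$ tensors with independent standard normal entries. Write $\hat x=x/|x|$ and $Q_e(u)=\langle\Gamma_e,u^{\otimes s}\rangle$. Set $B_e=\{x\ne0:Q_e(\hat x)>0\}$.

Fix $x$ with $|x|\ge\sqrt d/2$, an event of probability at least $0.99$. Points within $\tau$ of $x$ have directions in the cap $|u-\hat x|\le4\tau/\sqrt d$. On this cap, write

$$Q_e(u)=\langle u,\hat x\rangle^sQ_e(\hat x)+Q_e^\perp(u),\qquad\langle u,\hat x\rangle^s\ge\tfrac12.$$

The residual processes are independent of all the values $Q_e(\hat x)$. They vanish at $\hat x$, and their increment variances are at most $s|u-u'|^2$. The Sudakov–Fernique inequality gives $\mathbb E\sup(-Q_e^\perp)\le4\tau\sqrt s$ on the cap.

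By Lemma 9 with $N=K$, the largest $Q_e(\hat x)$ exceeds $\Delta=\sqrt{\log K}/40$ with probability at least $0.6$. For that skill, Markov's inequality gives $\sup(-Q_e^\perp)\le200\tau\sqrt s<\Delta/2$ with probability at least $0.98$. Since $0.99\cdot0.6\cdot0.98>0.58$, property 1 holds.

For property 2, let $\psi(z)$ be $1+20z$ clipped to $[0,1]$. For fixed $\pi$, the quantity $\mathbb E_X\psi(Q_{\pi(X)}(\hat X))$ bounds the hitting probability and has mean at most $0.52$.

The second-moment matrix $\Sigma$ of $\hat X^{\otimes s}$ satisfies

$$\|\Sigma\|_{\rm op}^2\le|\Sigma|^2=\mathbb E\langle\hat X,\hat X'\rangle^{2s}\le(2s/d)^s\le d^{-s/2},$$

where $X'$ is an independent copy of $X$. So the preceding quantity is $20d^{-s/8}$-Lipschitz in $(\Gamma_e)_e$. Gaussian concentration bounds its expected maximum over $\Pi$ by $0.52+20d^{-s/8}\sqrt{2b}\le0.54$.

**Repeated rollouts.** Finally, let each task include its $K$ Bernoulli outcomes, so that every repetition returns the same value. The functions $v_e$ are unchanged. Then $n\le(dK)^{s/20}$ tasks reveal at most $nK\le\max\{d,K\}^{s/5}$ informative bits, and the same argument applies. ∎

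### D.2 Proof of Theorem 3

Write $\Pi_{\le D}$ for projection onto Hermite degrees at most $D$, and $\Pi_{1:D}$ for degrees $1,\dots,D$.

**Upper bound.** Take $p,t$ from Appendix C.2 and $D=\lceil t^{-1}\log K\rceil=O(j\log K)$. The Hermite coefficients of a utility satisfy $\sum_\alpha|\alpha|\hat v(\alpha)^2\le L^2$. Therefore

$$\|U_tv-\Pi_{\le D}U_tv\|_2\le(1-t)^{D/2}L/\sqrt D\le\varepsilon/(40\sqrt K).$$

Each of the at most $(d+1)^D$ required coefficients is the mean of $Y_e$ times a normalized Hermite polynomial. This variable has second moment at most one. Clipping it at $\zeta^{-1/2}$ lets a query of tolerance $\zeta$ estimate its mean within $2\sqrt\zeta$.

With $\zeta=d^{-CD}$ and (G5), we obtain estimates satisfying $\mathbb E\max_{e\in S\cup\{0\}}|v_e-\hat v_e|\le\varepsilon/2$ for every $|S|\le k$. Maximizing estimated coverage and routing by the estimates has regret at most $\varepsilon$.

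**A utility without low-degree signal.** Take $N=K^s$, $M=N/K$ and $a$ from Lemma 9. On $\mathbb R^M$, let $f(z)$ be $(\max_iz_i-a)/\tau$ clipped to $[0,1]$. Then $\mathbb Ef\le1/2$. The maximum of $K$ independent copies has mean at least $0.6$.

Each $\partial_if$ is bounded by $\sqrt j$ and is nonzero with probability at most $1/M$. Hypercontractivity states that $\|Q\|_4\le3^{D/2}\|Q\|_2$ when $\deg Q\le D$ (Janson, 1997). By duality,

$$\|\Pi_{1:D}f\|_2^2\le\sum_i\|\Pi_{\le D}\partial_if\|_2^2\le3^D\sum_i\|\partial_if\|_{4/3}^2\le3^DjM^{-1/2}.$$

For $D=\lfloor c\log M\rfloor=\Theta(j\log K)$, it follows that $\|\Pi_{1:D}f\|_2\le0.01\cdot6^{-D}$.

The set $\{\Pi_{\le D}U_{3/4}h:|h|\le1\}$ is compact and convex. Its support function at a polynomial $Q$ of degree at most $D$ is $\|U_{3/4}Q\|_1$. By hypercontractivity and Hölder's inequality, this is at least $6^{-D}\|Q\|_2$. The set therefore contains the ball of radius $6^{-D}$ in this polynomial space.

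Hence some function $u$ has $\Pi_{\le D}u=\Pi_{1:D}f$, is bounded by $0.01$, and is $0.01$-Lipschitz by (G4). The utility $w=50\varepsilon(f-u+0.01)$ is $L$-Lipschitz and takes values in $[0,1]$. It has no Hermite components of degrees $1,\dots,D$. The expected maximum of $K$ independent copies exceeds $\mathbb Ew$ by at least $4\varepsilon$.

**Hiding the utility.** Let $O$ be a uniformly random $N\times d$ matrix with orthonormal rows, split into $K$ blocks $O_e$. Use conditionally independent Bernoulli scores with $v_e(x)=w(O_ex)$. In the null model, replace every $v_e$ by $\mathbb Ew$.

For each score vector, the difference between its conditional probabilities in the two models has the form $h(Ox)$. Here $|h|\le1$, and $h$ has only Hermite degrees above $D$. For an independent copy $O'$,

$$|\langle h\circ O,h\circ O'\rangle|\le\|OO'^\top\|_{\rm op}^{D+1}.$$

An operator norm is at most the Hilbert–Schmidt norm. So for every fixed $\phi$ with $\|\phi\|_2\le1$,

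$$\mathbb E_O\langle\phi,h\circ O\rangle^2\le\big(\mathbb E\langle h\circ O,h\circ O'\rangle^2\big)^{1/2}\le C_{N,D}\,d^{-(D+1)/2}. \tag{7}$$

Fix the procedure's coins and run it with null answers. Sum (7) over the $2^K$ score vectors and apply Markov's inequality. With probability $1-o(1)$, all of its at most $d^{D/8}$ answers are valid at tolerance $d^{-D/8}$.

The router $\pi$ produced by null answers is independent of $O$. Applying (7) to $\mathbf 1\{\pi=e\}$ and $w-\mathbb Ew$ shows that its expected utility is at most $\mathbb Ew+o(1)$. Against an oracle that gives null answers whenever they are valid, the average regret is therefore at least $4\varepsilon-o(1)>\varepsilon$. ∎
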